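\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[2]
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}

\title{A Short Convergence Proof for Trajectory Assisted Zeroth-Order Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Zeroth-Order Federated Learning}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
ZOFedHT, due to Cai, Huang, Li, Gong and He, is a federated method that takes finite differences along non-isotropic Gaussian directions. Its convergence theorem was proved through six lemmas and seven step-size conditions. We give a short, self-contained proof of the full theorem. A linear change of variables makes each round isotropic. The server then averages independent copies of one random walk, and a single bound on the size of that walk controls both the bias and the variance of the round. No smoothed objective is needed, and client sampling requires no separate analysis. The proof uses two elementary lemmas and two step-size conditions, both implied by the original ones. It also lowers the leading constant from $192$ to $47$ and makes the smoothing residual quadratic, rather than cubic, in the dimension.
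\end{abstract}

\section{Introduction}
We study the federated problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^n} f(x)=\frac1N\sum_{i=1}^N \E_{\xi\sim\mathcal{D}_i}[F(x;\xi)],
\end{equation}
in which each of $N$ clients samples from its own distribution $\mathcal{D}_i$ and can evaluate $F$ but not its gradient. A natural approach is to run FedAvg~\cite{mcmahan} with random finite differences in place of gradients~\cite{fang}. The ZOFedHT algorithm of Cai et al.~\cite{cai} draws the directions from a Gaussian that favors the span of recent server updates. For $R$ rounds, $M$ sampled clients per round and $K\le n$ local steps, their main theorem bounds the average squared gradient norm by $\mathcal{O}(\sqrt{n/(RKM)})$ plus a smoothing residual.

The proof in~\cite{cai} first develops non-isotropic Gaussian smoothing in three lemmas. Three more lemmas bound the client drift, the expected descent, and the second moment of the server update. The last of them splits the update into three parts, and one of those parts into five.

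We shorten this argument by three observations.
\begin{enumerate}
\item The covariance is fixed during a round, so a change of variables removes it.
\item If the choice of client is counted as part of a local run, the $M$ runs are independent and identically distributed (IID), even for heterogeneous data. It therefore suffices to study one run.
\item The variance of one run is at most its mean squared drift. A drift bound of the right order thus makes the second-moment lemma unnecessary. The right order is $\eta^2Kn$ for step-size $\eta$, whereas \cite[Lemma~4]{cai} gives $\eta^2K^2n$ per iterate.
\end{enumerate}
The resulting proof invokes no result of~\cite{cai} and no other convergence theorem.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a random vector or scalar $X$, let $\rms{X}=(\E\|X\|^2)^{1/2}$. This is a norm, and $\|\E X\|\le\rms{X}$. Given the smoothness constant $L$ and the finite-difference radius $\mu>0$, we abbreviate
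\[
d=n+4,\qquad b=\tfrac12 L\mu d .
\]

\section{Gaussian finite differences}

\subsection{Preliminaries on the isotropic estimator}
A differentiable function $h:\mathbb{R}^n\to\mathbb{R}$ is \emph{$L$-smooth} when $\nabla h$ is $L$-Lipschitz. Integrating along a segment then gives
\begin{equation}\label{eq:taylor}
|h(y+z)-h(y)-\langle\nabla h(y),z\rangle|\le\frac L2\|z\|^2
\qquad\text{for all } y,z .
\end{equation}
We need only the following two facts about finite differences. They are proved in Appendix~\ref{app:estimator}.

\begin{lemma}[One finite difference]\label{lem:estimator}
Let $h$ be $L$-smooth, let $y\in\mathbb{R}^n$, and put
\[
g=\frac{h(y+\mu u)-h(y-\mu u)}{2\mu}\,u,\qquad u\sim\mathcal{N}(0,I_n).
\]
Then $\|\E g-\nabla h(y)\|\le b$ and $\rms{g}\le\sqrt d\,(\|\nabla h(y)\|+b)$.
\end{lemma}

\subsection{Covariance Matrix Elimination}\label{ss:change}
Let $0\preceq C\preceq I_n$ and $A=C^{1/2}$, so that $\|A\|\le1$. A direction $v\sim\mathcal{N}(0,C)$ can be generated as $v=Au$ with $u\sim\mathcal{N}(0,I_n)$. Fix a base point $x$ and set $\hat h(y)=h(x+Ay)$. Since $\nabla\hat h(y)=A\nabla h(x+Ay)$, the function $\hat h$ is $L$-smooth whenever $h$ is. At the point $w=x+Ay$ we have
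\begin{equation}\label{eq:change}
\frac{h(w+\mu v)-h(w-\mu v)}{2\mu}\,v
=A\left(\frac{\hat h(y+\mu u)-\hat h(y-\mu u)}{2\mu}\,u\right).
\end{equation}
Hence a non-isotropic step on $h$ in the variable $w$ is exactly an isotropic step on $\hat h$ in the variable $y$.

\section{The Method and Its Guarantee}

\subsection{Implementation}
ZOFedHT starts from $x_0\in\mathbb{R}^n$ and has parameters $\alpha\in[0,1)$ and $\tau\in\mathbb{Z}_+$. Its covariance $C_r$ equals $I_n$ during the first $\tau$ rounds. Every $\tau$ rounds it is reset to $(1-\alpha)I_n+\alpha Q_rQ_r^\top$, where the orthonormal columns of $Q_r$ come from a QR factorization of the last $\tau$ server updates. We use only that $C_r$ is determined by the history before round $r$ and satisfies
\begin{equation}\label{eq:cov}
(1-\alpha)I_n\preceq C_r\preceq I_n .
\end{equation}

In round $r$, the server draws $M$ clients uniformly with replacement. For each draw, the selected client $i$ sets $w_0=x_r$ and computes
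\begin{equation}\label{eq:local}
w_{k+1}=w_k-\eta\,\frac{F(w_k+\mu v_k;\xi_k)-F(w_k-\mu v_k;\xi_k)}{2\mu}\,v_k
\end{equation}
for $k=0,\dots,K-1$, using fresh independent samples $v_k\sim\mathcal{N}(0,C_r)$ and $\xi_k\sim\mathcal{D}_i$. The next iterate $x_{r+1}$ is the mean of the $M$ endpoints $w_K$. A client drawn twice performs two independent runs, as is implicit in the variance computation of \cite[Lemma~6]{cai}.

\subsection{Convergence Properties}
The hypotheses are those of~\cite{cai}. Write $f^i(x)=\E_{\xi\sim\mathcal{D}_i}[F(x;\xi)]$.

\begin{assumption}\label{as:smooth}
Every function $F(\cdot\,;\xi)$ is $L$-smooth.
\end{assumption}
\begin{assumption}\label{as:local}
$\E_{\xi\sim\mathcal{D}_i}\|\nabla F(x;\xi)-\nabla f^i(x)\|^2\le\sigma_l^2$ for all $i$ and $x$.
\end{assumption}
\begin{assumption}\label{as:global}
$\|\nabla f^i(x)-\nabla f(x)\|\le\sigma_g$ for all $i$ and $x$.
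\end{assumption}
\begin{assumption}\label{as:lower}
$f(x)\ge f_*$ for all $x$.
\end{assumption}

Averaging \eqref{eq:taylor} over the data shows that $\nabla f^i(x)=\E_{\xi\sim\mathcal{D}_i}[\nabla F(x;\xi)]$ and that $f$ itself satisfies \eqref{eq:taylor}. Put $\sigma^2=\sigma_g^2+\sigma_l^2$ and $\Delta=f(x_0)-f_*$. If $i$ is uniform and then $\xi\sim\mathcal{D}_i$, the law of total variance gives, for each fixed $x$,
\begin{equation}\label{eq:mixture}
\E[\nabla F(x;\xi)]=\nabla f(x),\qquad
\E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2 .
\end{equation}
Assumptions~\ref{as:local} and~\ref{as:global} enter the proof only through \eqref{eq:mixture}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:lower}, let $K\le n$ and let $\eta>0$ satisfy
\begin{equation}\label{eq:conditions}
\eta L\le\frac1{KM},\qquad \eta L\le\frac{M}{108(n+4)} .
\end{equation}
Then
\begin{equation}\label{eq:general}
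\frac{1-\alpha}{R}\sum_{r=0}^{R-1}\E\|\nabla f(x_r)\|^2
\le\frac{4\Delta}{\eta KR}+\frac{108\,\eta Ld\sigma^2}{M}+5b^2 .
\end{equation}
In particular, take
\begin{equation}\label{eq:eta}
\eta=\sqrt{\frac{\Delta M}{72(n+4)\sigma^2RKL}}
\end{equation}
with $R$ large enough for \eqref{eq:conditions} to hold. Then
\begin{equation}\label{eq:rate}
\frac1R\sum_{r=0}^{R-1}\E\|\nabla f(x_r)\|^2
\le\frac{47}{1-\alpha}\sqrt{\frac{\Delta(n+4)\sigma^2L}{RKM}}
+\frac{5\mu^2L^2(n+4)^2}{4(1-\alpha)} .
\end{equation}
\end{theorem}

Appendix~\ref{app:theorem} contains the proof. As in~\cite{cai}, formula \eqref{eq:eta} presupposes $\sigma>0$. If $\Delta=0$, it keeps the iterates at the minimizer $x_0$, and \eqref{eq:rate} is trivial.

Theorem~\ref{thm:main} implies \cite[Theorem~1]{cai} in full. That theorem has the same assumptions and the same step-size \eqref{eq:eta}. Its bound has $192$ in place of $47$, and the larger residual $8\mu^2L^2(n+6)^3/(1-\alpha)^2$. Its requirement that $R$ be large consists of seven conditions on $\eta$, two of which are
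\[
\eta L\le\frac1{K^2M},\qquad \eta L\le\frac{M(1-\alpha)}{384(n+4)} .
\]
These imply \eqref{eq:conditions}, so every $R$ admitted there is admitted here. Our conditions also do not depend on $\alpha$.

\section{Related Work}
The closest work is~\cite{cai}, to which the algorithm and the convergence theorem are due. We know of no other proof of that theorem. For isotropic directions on the sphere, Fang et al.~\cite{fang} earlier obtained a rate of the same order, with five step-size restrictions under partial participation. Their residual has the same order as ours once the radius is rescaled by $\sqrt n$. Li et al.~\cite{hiso} analyze preconditioned Gaussian directions shared among clients. They measure the gradient in the norm weighted by the covariance, as our one-round estimate also does. Recent analyses of related algorithms still treat the sources of error separately. Yin et al.~\cite{yin} split the second moment of a zeroth-order round into four contributions. Wang et al.~\cite{wang26} separate client sampling from gradient noise by giving every client a virtual trajectory; their setting is first-order, with sampling without replacement and weaker noise assumptions.

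The individual tools we use are known. Lemma~\ref{lem:estimator} is a variant of the estimates of Nesterov and Spokoiny~\cite{nesterov}, and a sharper bias bound appears in~\cite{berahas}. The substitution of Section~\ref{ss:change} is the usual view of preconditioning, and is applied to ellipsoidal estimators in \cite[Proposition~A.3]{ellipsoid}. Treating a round as one step along a biased pseudo-gradient is common for FedAvg~\cite{reddi,wang22}, and the bias that survives the averaging of independent runs is studied in~\cite{glasgow}. We complete the square as in the analysis of biased stochastic gradient descent~\cite{ajalloeian}, and separate conditional means from martingale noise as in~\cite{scaffold}. Absorbing the drift into its own bound also occurs in \cite[Lemma~4]{cai}. Our contribution is to arrange these tools so that one estimate, for one run of a random client, proves the whole theorem.

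\section{Conclusion}
The convergence of ZOFedHT follows from a change of variables, one drift bound and one descent inequality. The argument gives a smaller bound under weaker step-size conditions, and it applies to any history-dependent covariance satisfying \eqref{eq:cov}. Like the original analysis, it does not show that using trajectories is faster than isotropic sampling.

\appendix

\section{Proof of Lemma 1}\label{app:estimator}
Let $c=\nabla h(y)$. Applying \eqref{eq:taylor} with $z=\pm\mu u$ gives
\[
g=\langle c,u\rangle u+\theta u,\qquad |\theta|\le\tfrac12L\mu\|u\|^2 .
\]
The first term has mean $c$. Rotating $c$ onto a coordinate axis shows that its second moment is $(3+(n-1))\|c\|^2\le d\|c\|^2$. The chi-square moments $\E\|u\|^4=n(n+2)$ and $\E\|u\|^6=n(n+2)(n+4)$ give $\rms{\theta}\le b$ and $\rms{\theta u}\le\sqrt d\,b$. The bound on $\rms{g}$ now follows from the triangle inequality. Finally, for each unit vector $e$, Cauchy--Schwarz gives $\langle\E g-c,e\rangle=\E[\theta\langle u,e\rangle]\le\rms{\theta}\le b$. \qed

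\section{Proof of Theorem 1}\label{app:theorem}
Fix a round $r$. Until we sum over rounds, all expectations, including those in $\rms{\cdot}$, are conditional on the history before this round. Put
\[
A=C_r^{1/2},\qquad H(y;\xi)=F(x_r+Ay;\xi),\qquad a=A\nabla f(x_r).
\]
Consider one local run, \emph{including the uniform choice of its client $i$}. By Section~\ref{ss:change}, each $H(\cdot\,;\xi)$ is $L$-smooth, and the iterates \eqref{eq:local} are $w_k=x_r+Ay_k$, where $y_0=0$ and
\[
y_{k+1}=y_k-\eta g_k,\qquad
g_k=\frac{H(y_k+\mu u_k;\xi_k)-H(y_k-\mu u_k;\xi_k)}{2\mu}\,u_k ,
\]
with fresh $u_k\sim\mathcal{N}(0,I_n)$. Define the drift and the mean direction of the run by
\[
D=\max_{0\le k\le K}\rms{y_k},\qquad p=\frac1K\sum_{k=0}^{K-1}\E g_k .
\]
The next lemma is proved in Appendix~\ref{app:run}.

\begin{lemma}[One local run]\label{lem:run}
Under the hypotheses of Theorem~\ref{thm:main},
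\[
\|p-a\|\le LD+b,\qquad D^2\le18\,\eta^2Kd\,(\|a\|^2+\sigma^2+b^2).
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
We have $x_{r+1}=x_r+A\bar y$, where $\bar y$ is the mean of $M$ IID copies of $y_K$. The variance of $y_K$ is at most $D^2$, so
\[
\E\bar y=-\eta Kp,\qquad \E\|\bar y\|^2\le\eta^2K^2\|p\|^2+\frac{D^2}{M}.
\]
By \eqref{eq:taylor} and $\|A\|\le1$, we have $f(x_{r+1})\le f(x_r)+\langle a,\bar y\rangle+\frac L2\|\bar y\|^2$. Therefore
\begin{align*}
\frac{2}{\eta K}\bigl(\E f(x_{r+1})-f(x_r)\bigr)
&\le-2\langle a,p\rangle+\eta KL\|p\|^2+\frac{LD^2}{\eta KM}\\
&\overset{\text{(i)}}{\le}-\|a\|^2+\|p-a\|^2+\frac{LD^2}{\eta KM}\\
&\overset{\text{(ii)}}{\le}-\|a\|^2+2b^2+\frac{3LD^2}{\eta KM}\\
&\overset{\text{(iii)}}{\le}-\frac12\|a\|^2+\frac52b^2+\frac{54\,\eta Ld\sigma^2}{M}.
\end{align*}
Each step follows from \eqref{eq:conditions} and Lemma~\ref{lem:run}. Step (i) uses $\eta KL\le1$. Step (ii) uses $\|p-a\|^2\le2b^2+2L^2D^2$ and $L\le1/(\eta KM)$. Step (iii) uses the bound on $D^2$ and $54\eta Ld/M\le\frac12$.

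By \eqref{eq:cov}, $\|a\|^2\ge(1-\alpha)\|\nabla f(x_r)\|^2$. Now take total expectations, which are finite by induction on $r$ from the last display and $f\ge f_*$. Averaging over $r=0,\dots,R-1$ and using $f(x_R)\ge f_*$ gives \eqref{eq:general}. With the step-size \eqref{eq:eta}, the first two terms on the right of \eqref{eq:general} sum to
\[
\Bigl(4\sqrt{72}+\frac{108}{\sqrt{72}}\Bigr)\sqrt{\frac{\Delta d\sigma^2L}{RKM}} .
\]
The constant is $33\sqrt2<47$, which proves \eqref{eq:rate}. \qed
\end{proof}

\section{Proof of Lemma 2}\label{app:run}
Put $s_k=\nabla H(0;\xi_k)=A\nabla F(x_r;\xi_k)$ and $G=(\|a\|^2+\sigma^2)^{1/2}$. By \eqref{eq:mixture} and $\|A\|\le1$, we have $\E s_k=a$ and $\rms{s_k}\le G$.

Let $m_k$ be the conditional mean of $g_k$ given $i$, $\xi_0,\dots,\xi_k$ and $u_0,\dots,u_{k-1}$. This conditioning fixes $y_k$ and $\xi_k$ and leaves $u_k$ standard Gaussian. So Lemma~\ref{lem:estimator} applies, and together with $\|\nabla H(y_k;\xi_k)-s_k\|\le L\|y_k\|$ it yields
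\begin{equation}\label{eq:step}
\begin{aligned}
\rms{m_k-s_k}&\le L\rms{y_k}+b,\\
\rms{g_k}&\le\sqrt d\,\bigl(G+L\rms{y_k}+b\bigr).
\end{aligned}
\end{equation}
The second inequality shows, by induction on $k$, that $D$ is finite. The first gives $\|p-a\|\le LD+b$, because $p-a=\frac1K\sum_{k<K}\E[m_k-s_k]$.

Now let $B=G+LD+b$. By \eqref{eq:step}, $\rms{m_k}\le B$ and $\rms{g_k-m_k}\le\rms{g_k}\le\sqrt d\,B$. The vectors $g_k-m_k$ are martingale differences, hence orthogonal in mean square. Thus, for every $k\le K$,
\begin{align*}
\rms{y_k}
&\le\eta\Bigl\|\sum_{j<k}m_j\Bigr\|_{\mathrm{rms}}
+\eta\Bigl\|\sum_{j<k}(g_j-m_j)\Bigr\|_{\mathrm{rms}}\\
&\le\eta\bigl(K+\sqrt{Kd}\bigr)B\le2\eta\sqrt{Kd}\,B,
\end{align*}
where the last step uses $K\le d$. Multiplying the two conditions in \eqref{eq:conditions} gives $\eta^2L^2Kd\le1/108$, so $2\eta L\sqrt{Kd}\le\frac13$. Taking the maximum over $k$, we obtain
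\[
D\le2\eta\sqrt{Kd}\,(G+b)+\tfrac13D .
\]
Hence $D\le3\eta\sqrt{Kd}\,(G+b)$, and so $D^2\le18\eta^2Kd\,(G^2+b^2)$. \qed

\end{document}
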